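# From Exponentially Large Rearrangements to Subexponential Relaxation in the Diluted $p$-Spin Model at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium heat-bath dynamics of the $p$-spin model, $p\ge3$, on sparse random hypergraphs with Poisson degrees. The temperature is positive and fixed, and the connectivity lies a small distance $\delta$ below the dynamical (reconstruction) transition. At every such temperature, reversing one spin while preserving equilibrium requires changing $e^{\Theta(\ell)}$ spins, where $\ell$ is the point-to-set length. Yet the relaxation time is at most $\exp(\ell^{1/2+o(1)})$, so it is not a positive power of the rearrangement size. At every sufficiently low positive temperature, $\ell$ is of order $\delta^{-1/2}$ and the relaxation time lies between two powers of $1/\delta$. We do not determine its exponent. We also show that, for large inverse temperature $\beta$, the transition is shifted from its zero-temperature location by at least a constant times $\beta e^{-\beta}$.

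PACS numbers: 75.50.Lk (Spin glasses), 64.70.Pf (Glass transitions), 02.50.Ga (Markov processes)

---

Two explanations compete for the slow dynamics of glass formers. Mode coupling theory (MCT) [1] predicts a sharp transition at which the relaxation time diverges as a power law. A more geometrical view ascribes the slowing down to the growing number of degrees of freedom that must move together.

Montanari and Semerjian [2,3] connected these views in the diluted $p$-spin model. For $T\to0$ they identified the rearrangements needed to reverse a spin, and computed their sizes and energy barriers. For $T>0$ they conjectured that the size $n$ of a rearrangement still diverges as a power of the distance to the transition, and that the relaxation time obeys $\tau\sim n^z$. In particular, the power law of MCT should survive activation over finite barriers.

The general rigorous bounds leave much room. On bounded-degree graphs, $\tau$ is at least linear in the point-to-set length $\ell$, and at most exponential in the volume of a ball of radius $\ell$ [4]. On trees, the cutwidth bound of [5] reduces the latter to $e^{O(\ell)}$. Polynomial bounds on trees were obtained for the critical Ising model [6] and for a kinetically constrained model [7]. Both of those transitions are continuous, whereas the order parameter of the $p$-spin model jumps.

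Here we prove that the conjectures of [2] on rearrangements fail at every positive temperature, for any notion of rearrangement that takes equilibrium configurations to equilibrium configurations. We also prove that, at low positive temperature, the relaxation time diverges polynomially nevertheless. Loosely speaking, thermal noise makes each distant spin exponentially unimportant, so the memory of a spin is spread over exponentially many others. These do not have to move one after the other, because disjoint branches relax in parallel.

The model has $N$ Ising spins and Hamiltonian
$$H(\sigma)=\frac12\sum_{a=1}^{\lfloor\gamma N\rfloor}\Big(1-J_a\prod_{i\in a}\sigma_i\Big).\tag{1}$$
The interactions $a$ are independent uniform $p$-subsets, and the $J_a$ are independent uniform signs. Put $\beta=1/T$, $c=p\gamma$ and $\theta=\tanh(\beta/2)$. Each spin is resampled from its conditional Gibbs law at rate one. For a uniform site $o$, the equilibrium correlation function is
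$$\mathcal C(t)=\limsup_{N\to\infty}\mathbb E\langle\sigma_o(0)\sigma_o(t)\rangle .$$

Near $o$ the hypergraph is a random tree, on which the couplings can be gauged to $+1$. Each spin has a Poisson$(c)$ number of interactions below it. Each of these carries a *block* $\xi$ of $p-1$ new spins. In the *broadcast measure* the root is uniform, and a block with parent spin $\sigma$ has law $2^{1-p}(1+\theta\sigma\prod_i\xi_i)$.

Let $q_k$ be the mean square of the conditional expectation of $\sigma_o$, given the tree and the spins at depth $k$. As in [3,9], the transition is located at
$$c_*=p\gamma_{\rm d}(\beta)=\sup\{c:q_k\to0\}.$$
At zero temperature it lies at
$$c_0=p\gamma_{\rm d}(\infty)=\min_{0<u<1}\frac{-\log(1-u)}{u^{p-1}},$$
and we write $\phi$ for the minimizer. We approach the transition line by raising $\gamma$ at fixed $\beta$, whereas [2] phrases its conjectures for cooling at fixed $\gamma$. Set $\delta=c_*-c$.

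Fix $0<\varepsilon\le1/(4c_*)$ and define
$$\ell=\min\{k:q_k\le\varepsilon\},\qquad \tau=\inf\{t:\mathcal C(t)\le\varepsilon\}.$$
The *rearrangement size* $n$ is the least integer for which two Gibbs configurations $\sigma,\sigma'$ can be coupled so that
$$\liminf_{N\to\infty}\mathbb P\big(\sigma_o\ne\sigma'_o,\ \#\{i:\sigma_i\neq\sigma_i'\}\le n\big)\ge1-\varepsilon .$$
The coupling may depend on the sample and on $o$, and the probability includes their randomness.

Below, $C$ and $\kappa$ are large and small positive constants, which may change from line to line. They depend only on $p,\beta,\varepsilon$ unless we say otherwise. The symbol $\asymp$ means equality up to such constants.

**Theorem 1.** *Let $p\ge3$ and $0<\beta<\infty$. As $\delta\downarrow0$,*
$$\kappa\delta^{-1/2}\le\ell\le C\delta^{-1},\qquad e^{\kappa\ell}\le n\le e^{C\ell},\qquad \kappa\ell\le\tau\le\exp\big(\ell^{1/2+o(1)}\big).$$

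Thus $n$ exceeds every power of $1/\delta$, and $\tau=n^{o(1)}$. A Vogel–Fulcher law $\log\tau\asymp1/\delta$ is also excluded.

**Theorem 2.** *For every $p\ge3$ there is $\beta_0(p)$ such that, for each finite $\beta\ge\beta_0(p)$, as $\delta\downarrow0$,*
$$\ell\asymp\log n\asymp\delta^{-1/2},\qquad \kappa\delta^{-1/2}\le\tau\le\delta^{-C}.$$

**Theorem 3.** *For $p\ge3$ and $\beta\ge\beta_0(p)$, with constants depending only on $p$,*
$$\kappa\beta e^{-\beta}\le\gamma_{\rm d}(\beta)-\gamma_{\rm d}(\infty)\le Ce^{-\beta/2}.$$

This rules out the asymptotic shift $x_*e^{-\beta}$, with finite $x_*$, that enters the scaling hypothesis of [2].

Lemmas 1–6 analyze the static profile $q_k$. Lemmas 7–10 turn this profile into a Poincaré inequality. Lemma 11 transfers the results to the random hypergraph.

We begin with the recursion for $q_k$. A *message* is the posterior mean of a uniform spin given some observation. Our observations are symmetric, so message laws are symmetric measures on $[-1,1]$. For a finite signed symmetric measure $e$, put
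$$e_j=\int m^{2j}\,de\quad(j\ge1),\qquad \hat e(s)=\int(1-\chi_s)\,de,\qquad \chi_s(m)=\sqrt{1-m^2}\cos(2s\operatorname{artanh}m).$$
Atoms at zero carry no information and are ignored. The law of a perfect observation has all coordinates equal to one, and is denoted by $\mathbf 1$.

Let $\alpha(x)$ be the law of $\theta m_1\cdots m_{p-1}$, with the $m_i$ independent of law $x$. Let $V(\nu)$ be the law obtained by combining a Poisson family, of intensity $\nu$, of conditionally independent observations. Then
$$\alpha(x)_j=\theta^{2j}x_j^{p-1},\qquad 1-\widehat{V(\nu)}=e^{-\hat\nu}.\tag{2}$$
Indeed, $1-\hat x(s)$ is the mean of $e^{-(1-2is)\operatorname{artanh}m}$ given that the spin is $+$, and is therefore multiplicative. With $F_c(x)=V(c\alpha(x))$ and $x^k=F_c^k(\mathbf 1)$, we have $q_k=x^k_1$. Write $\Delta_k=q_k-q_{k+1}$.

The two sets of coordinates satisfy a Parseval identity,
$$(e,f):=\sum_j\omega_je_jf_j=\int_{\mathbb R}w\,\hat e\hat f\,ds,\tag{3}$$
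with the probability weights
$$\omega_j=\frac1{2j(2j-1)\log2},\qquad w(s)=\frac1{(1+4s^2)\cosh(\pi s)\log 2}.$$
This is a form of the duality rule of coding theory [10,11]. To prove it, let $I(m)$ be the information, in bits, carried by a message $\pm m$. Then
$$I(m)=\sum_j\omega_jm^{2j}=1-\int w\chi_s(m)\,ds.$$
The second expression follows by Fourier inversion from
$$\int e^{u/2-isu}\log(1+e^{-u})\,du=\frac{\pi}{(\frac12-is)\cosh\pi s}.$$
Two conditionally independent messages $\pm m,\pm m'$ together carry $1-\int w\chi_s(m)\chi_s(m')\,ds$. By the chain rule, this equals $I(m)+I(m')-I(mm')$. That is (3) for point masses, and bilinearity gives the general case.

Point masses span dense subspaces on both sides of (3). We may therefore identify $\ell^2(\omega)$ with the even part of $L^2(w)$. Call this space $\mathcal H$, with norm $\|\cdot\|$.

We use two orders on message laws. The first, $\succeq$, is degradation, or equivalently the convex order. Measures of unequal mass are padded at zero. The map $F_c$ preserves this order and increases with $c$ [10], so $x^k$ decreases with $k$.

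The second is the "less noisy" order [12], that is, pointwise comparison of
$$\psi_x(t)=\int\frac{m^2}{1-t^2m^2}\,dx=\sum_jt^{2j-2}x_j .$$
Under a prior of mean $t$, an observation with law $x$ lowers the expected variance by $(1-t^2)^2\psi_x(t)$. Differentiating in the Poisson intensity therefore gives
$$\frac{d}{du}\Big|_{u=0}\psi_{V(\nu+ud)}(t)=\mathbb E\Big[\Big(\frac{1-t'^2}{1-t^2}\Big)^2\psi_d(t')\Big],\tag{4}$$
where $t'$ is the posterior mean obtained from the prior $t$ and the observation $V(\nu)$. Taking $t=0$ gives $V(\nu)_1\le\nu_1$, so
$$q_{k+1}\le cq_k^{p-1}.\tag{5}$$

Moreover, $\psi_{\alpha(x)}(t)=\mathbb E[z^2\psi_x(tz)]$ with $z=\theta m_2\cdots m_{p-1}$. Changing one factor at a time and using (4), we see that $\nu\mapsto c\alpha(V(\nu))$ preserves the order $\psi_\nu\le\psi_{\nu'}$ on $[0,1]$. This yields a criterion for reconstruction:

**(R)** *Let $0\ne\nu\preceq c\alpha(\mathbf 1)$. If some iterate of this map sends $\nu$ to a measure $\nu'$ with $\psi_{\nu'}\ge\psi_\nu$ on $[0,1]$, then $c\ge c_*$.*

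Suppose that $\nu\succeq\nu'$ are supported in $[-\theta,\theta]$ and have mass at most $c_*$. We call $d=\nu-\nu'$ an *increment*, and $e=V(\nu)-V(\nu')$ its *response*. The finiteness of $c_*$ is checked in (7) below.

**Lemma 1.** *For an increment and its response, $d_j,e_j\ge0$. Uniformly in $t\in[0,1]$ and $s\in\mathbb R$,*
$$\|d\|\asymp d_1\asymp\psi_d(t)\asymp\|e\|\asymp e_1,\qquad |\hat e(s)|\le|\hat d(s)|\le C_0\sqrt{1+\beta}\,(1+s^2)\|e\|.$$
*Here $C_0$ depends only on an upper bound for $c_*$.*

*Proof.* The convex order gives $0\le d_j\le2j^2\theta^{2j-2}d_1$, so $\|d\|\asymp d_1\asymp\psi_d(t)$. By (2), $e^{-2c_*}|\hat d|\le|\hat e|\le|\hat d|$, so $\|e\|\asymp\|d\|$. Keeping only the empty Poisson family in (4) gives $e_1\ge e^{-c_*}d_1$, while trivially $e_1\le C\|e\|$.

Since $-\chi_s''=(1+4s^2)\chi_s/(1-m^2)^2$ and $|\chi_s|\le\chi_0$, the convex order also gives $|\hat d(s)|\le(1+4s^2)\hat d(0)$. Write $1-\sqrt{1-u}=\sum_jb_ju^j$, where $0\le b_j\le j^{-3/2}$. Then $\hat d(0)=\sum_jb_jd_j$. By Cauchy–Schwarz, the terms with $j\le e^{2\beta}$ contribute $O(\sqrt{1+\beta}\,\|d\|)$. Since $\theta^2\le1-e^{-\beta}$, the other terms contribute $O(d_1)$. Both implicit constants are absolute. ∎

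The distance from a fixed point is measured by
$$G_c(x)=-\log(1-\hat x)-c\alpha(x)\in\mathcal H .$$
If $x=V(\nu)$, then $G_c(x)=\nu-c\alpha(x)$. Hence for $k\ge1$, $G_c(x^k)$ is an increment with response $x^k-x^{k+1}$, and $\|G_c(x^k)\|\asymp\Delta_k$.

The $i$-th derivative of $G_{c_*}$ at $x$, paired with one more vector, is the symmetric form
$$B_{i+1}(e^0,\dots,e^i)=(i-1)!\int\frac{w\,\hat e^0\cdots\hat e^i}{(1-\hat x)^i}\,ds-c_*(p-1)\cdots(p-i)\sum_j\omega_j\theta^{2j}x_j^{p-1-i}e^0_j\cdots e^i_j.\tag{6}$$
We apply Taylor's formula coordinatewise, along segments between laws of the form $V(\nu)$. On these segments $e^{-2c_*}\le1-\hat x\le1$. If the displacement satisfies $|\hat e(s)|\le y(1+s^2)$, then $|e_j|\le Cjy$, and the remainder after order $i$ has norm $O(y^{i+1})$.

The function $\sum_jb_ju^j$ is supermultiplicative on $[0,1]$, by Chebyshev's association inequality for the probability weights $b_j$. Consequently
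$$\widehat{\alpha(x)}(0)\ge\big(1-\sqrt{1-\theta^2}\big)\,\hat x(0)^{p-1}.$$
If $c(1-\sqrt{1-\theta^2})\ge c_0$, induction gives $q_k\ge\hat x^k(0)\ge\phi$ for all $k$. Together with (5), this proves
$$1\le c_*\le \frac{c_0}{1-\operatorname{sech}(\beta/2)}.\tag{7}$$

For $c>c_*$, (5) forces $q_k\ge1/c$. By continuity, at $c=c_*$ the laws $x^k$ decrease to a fixed point $x^*$ with $q_*:=x_1^*\ge1/c_*$. It dominates every other fixed point.

**Lemma 2.** *At every nonzero fixed point $x$ of $F_{c_*}$, the form $B_2$ is nonnegative. Its kernel is spanned by one unit vector $v$, and it is coercive on $v^\perp$. The vector $v$ is a limit of normalized responses.*

By Lemma 1, it follows that $(d,v)\asymp\|d\|$ for every increment or response $d$.

*Proof.* The derivative of $F_{c_*}$ at $x$ is $A=M^{-1}M'$. Here $M$ multiplies $\hat e$ by $(1-\hat x)^{-1}$, and $M'$ multiplies $e_j$ by $c_*(p-1)\theta^{2j}x_j^{p-2}$. Thus $A$ is compact, and is self-adjoint and nonnegative for the product $(\cdot,M\cdot)$. Also $B_2=M(1-A)$.

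Consider the closed pointed cone $\{e:\psi_{M'e}\ge0\text{ on }[0,1]\}$. Strict positivity defines interior points, and $x$ and $\mathbf 1-x$ are among them. Formula (4) extends by density to $d=M'e$ for all $e\in\mathcal H$.

If $e\ne0$ lies in the cone, the analytic function $\psi_{M'e}$ has finitely many zeros in $[-1,1]$, whereas $t'$ has infinite support. So $Ae$ is an interior point. The Krein–Rutman theorem [13] states that a compact operator with this property has its spectral radius as a simple eigenvalue, with an interior eigenvector $v$.

Suppose this eigenvalue is not $1$. Take $e=\mathbf 1-x$ if it is larger, and $e=-x$ if it is smaller. In both cases $A^ie-e$ is interior for some large $i$. For small $u>0$, the law $x'=x+ue$ then satisfies
$$\psi_{\alpha(F^i_{c_*}x')}>\psi_{\alpha(x')}\quad\text{on }[0,1].$$
This inequality persists for some $c<c_*$, contradicting (R).

The eigenvalue is therefore $1$, which proves the claims about $B_2$. Finally, $A^i(\mathbf 1-x)$ tends to a positive multiple of $v$. It is itself the limit, as $u\downarrow0$, of the rescaled responses $[F^i_{c_*}(x+u(\mathbf 1-x))-x]/u$. ∎

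From now on, $v$ and the forms $B_i$ are taken at $x^*$ unless we say otherwise. Suppose that $x=x^*+e$ has the form $V(\nu)$ and that $G=G_c(x)$ is an increment. Suppose also that $|\hat e(s)|\le y(1+s^2)$, where $\delta\le y^2\le C$. Write $e=\mu v+e^\perp$.

Since $G_c=G_{c_*}+\delta\alpha$, we have $G=B_2e^\perp+O(y^2)$. Pairing with $v$ gives $\|G\|\asymp(G,v)=O(y^2)$. Coercivity then gives $e^\perp=O(y^2)$. Expanding one order further,
$$\|G\|\asymp(G,v)=\tfrac12\mu^2B_3(v,v,v)+\delta\,(\alpha(x^*),v)+O(y^3).\tag{8}$$

By (5), we can fix $\ell_1=\ell+O(1)$ such that $cq_{\ell_1-1}^{p-1}\le\varepsilon^2/4$. Lemma 1 gives $q_{k+1}\ge\kappa q_k^{p-1}$, so $q_k\ge\kappa$ for $k\le\ell_1+1$.

**Lemma 3.** *For $k\le\ell_1$ we have $\Delta_k\ge\kappa\delta$. For $k\le\kappa\delta^{-1/2}$ we have $q_k\ge q_*-Ck\delta$. Consequently $\kappa\delta^{-1/2}\le\ell\le C/\delta$.*

*Proof.* Clearly $\Delta_0\ge e^{-c}$. For $k\ge1$, the map in (R) at connectivity $c+\delta/2$ sends $c\alpha(x^{k-1})$ to $(c+\delta/2)\alpha(x^k)$. This raises $\psi$ by at least $\kappa\delta-C\Delta_k$. By (R), that number is negative.

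The laws $z^k=F_c^k(x^*)$ decrease and satisfy $z^k\preceq x^k$. Each $x^*-z^k$ is a response, and each $G_c(z^k)$ is an increment. By (8), the numbers $u_k=q_*-z_1^k$ obey
$$u_0=0,\qquad u_{k+1}\le u_k+C(\delta+u_k^2).$$
This proves the second claim. The bounds on $\ell$ follow because $q_*\ge4\varepsilon$. ∎

To obtain a power law, we must show that the quadratic term in (8) does not vanish. We first locate the fixed points at low temperature. In the next two lemmas, $\beta$ is large and constants depend only on $p$.

**Lemma 4.** *Every nonzero fixed point $x$ of $F_{c_*}$ satisfies*
$$\kappa\|x-\phi\mathbf 1\|^2+\kappa\sum_j\omega_jx_j(1-\theta^{2j})\le c_*-c_0\le Ce^{-\beta/2}.\tag{9}$$

*Proof.* The right inequality is (7). For the left one, let
$$f(u)=-\frac{u}{\log(1-u)}=1-\frac u2-\frac{u^2}{12}-\cdots.$$
All the nonconstant coefficients of this series (the Gregory coefficients) are negative, so $f''\le-1/6$. The function $f$ lies below the convex function $u^{2-p}/c_0$ and touches it at $\phi$. Their common tangent therefore satisfies
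$$f(u)+(u-\phi)^2/12\le a_0-a_1u\le u^{2-p}/c_0 .$$

Let $\nu=c_*\alpha(x)$, so that $\hat x=\hat\nu f(\hat x)$. Evaluate $(\nu,a_0\mathbf 1-a_1x)-(x,\mathbf 1)$ in both ways allowed by (3). This gives
$$\frac1{12}\int w\,\hat\nu\,(\hat x-\phi)^2\,ds\le\sum_j\omega_jx_j\Big(\frac{c_*\theta^{2j}}{c_0}-1\Big).$$
Since $\hat\nu(s)\ge\hat\nu(0)\ge\nu_1/2\ge x_1/2\ge1/(2c_*)$, we obtain (9). ∎

*Proof of Theorem 3.* The sequence $x_j$ decreases, and $\sum_{i\ge j}\omega_i\ge\kappa/j$. So (9) forces $x_j\ge\phi/2$ for $j\le\kappa e^{\beta/2}$. In that range $1-\theta^{2j}\ge\kappa je^{-\beta}$. The sum in (9) is therefore at least
$$\kappa e^{-\beta}\sum_{j\le\kappa e^{\beta/2}}\frac1j\ \ge\ \kappa\beta e^{-\beta}.\qquad∎$$

At $T=0$ the form $B_2$ vanishes identically at $\phi\mathbf 1$. Ordinary perturbation theory therefore does not identify $v$, and the next argument avoids having to know it.

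**Lemma 5.** *For $\beta\ge\beta_0(p)$, the law $x^*$ is the only nonzero fixed point of $F_{c_*}$, and $B_3(v,v,v)>0$.*

*Proof.* We claim that at every nonzero fixed point, and on every segment joining two of them,
$$B_2(\mathbf 1,\mathbf 1)\le Ce^{-\beta/4},\qquad B_3(e,e,\mathbf 1)\ge\kappa\|e\|^2,\qquad B_4(e,e,e,e)\le C\beta^2\|e\|^4,\tag{10}$$
whenever $e$ is a response or $e=v$.

The first bound follows from (6), (9), the estimate $\sum_j\omega_j(1-\theta^{2j})=O(\beta e^{-\beta})$, and the tangency relation
$$c_0(p-1)\phi^{p-2}=(1-\phi)^{-1}.$$
The third follows from Lemma 1, because the sum in (6) enters $B_4$ with a nonpositive sign.

For the second bound, note that $0\le\hat x(s)-\hat x(0)\le Cs^2$, since $\sqrt{1-m^2}\operatorname{artanh}^2m$ is bounded. Hence (9) gives, as $\beta\to\infty$,
$$\hat x(s)\ge\hat x(0)=\phi+o(1),\qquad x_j\le x_1=\phi+o(1).$$
By (3) and (6),
$$B_3(e,e,\mathbf 1)\ge\Big[\frac1{(1-\phi)^2}-\frac{p-2}{\phi(1-\phi)}-o(1)\Big]\|e\|^2 .$$
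Tangency gives $\phi/[(p-1)(1-\phi)]=-\log(1-\phi)>\phi$. Thus $\phi>(p-2)/(p-1)$, and the bracket is bounded below by a positive constant. This proves (10).

Now suppose that $x\ne x^*$ is a nonzero fixed point. Then $e=x^*-x$ is a response. The functions
$$f(u)=(G_{c_*}(x+ue),\mathbf 1),\qquad g(u)=(G_{c_*}(x+ue),e)$$
vanish at $0$ and $1$, and $g'(0)\ge0$ by Lemma 2. Therefore, at $x^*$,
$$B_2(e,\mathbf 1)=\int_0^1uf''\,du\ge\kappa\|e\|^2,$$
$$B_2(e,e)\le g'(0)+g'(1)=\int_0^1u(1-u)g'''\,du\le C\beta^2\|e\|^4.$$
Cauchy–Schwarz for $B_2$ gives $\kappa\le C\beta^2e^{-\beta/4}$, which is false for large $\beta$.

For the second assertion, fix $\beta$, take $c=c_*$, and write $x^k-x^*=\mu v+e^\perp$. This is a nonzero response, since $\Delta_k\asymp\Delta_{k-1}$ and $\Delta_0>0$. So $\mu>0$, and $\mu\to0$. Formula (8) applies with $y$ of order $\mu$, and shows that $B_3(v,v,v)\ge0$.

Suppose that $B_3(v,v,v)=0$. Then $G=G_{c_*}(x^k)$ is $O(\mu^3)$. By Taylor's formula and dominated convergence, $e^\perp/\mu^2$ tends to the solution $\zeta\in v^\perp$ of
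$$B_2(\zeta,\cdot)=-\tfrac12B_3(v,v,\cdot).$$
At the next order,
$$0\le\frac{(G,v)}{\mu^3}\longrightarrow B_3(v,v,\zeta)+\tfrac16B_4(v,v,v,v)=-2B_2(\zeta,\zeta)+\tfrac16B_4(v,v,v,v).$$
By (10), $B_2(\zeta,\zeta)\le C\beta^2$ and $|B_2(\zeta,\mathbf 1)|\ge\kappa$. Cauchy–Schwarz gives the same contradiction as before. ∎

**Lemma 6.** *Fix any $\beta$ for which the conclusion of Lemma 5 holds. Then $\ell\asymp\delta^{-1/2}$, and*
$$\Delta_k\le\frac{C}{(1+\min(k,\ell_1-k))^2}\qquad(0\le k\le\ell_1).$$

*Proof.* Let $x_*^k$ be the orbit at $c_*$. By (8), the first coordinate $u_k$ of $x_*^k-x^*$ eventually satisfies $u_k-u_{k+1}\asymp u_k^2$. Hence $u_k\le C/k$.

The vector $x^k-x^*$ is the difference of the two responses $x_*^k-x^*$ and $x_*^k-x^k$. So (8) applies to $x^k$ with
$$y=C\big(|q_k-q_*|+\sqrt\delta+1/k\big).$$
For $k\le\kappa\delta^{-1/2}$, Lemma 3 gives $y\le C/k$, and so $\Delta_k\le C/k^2$.

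For larger $k$ we have $y\asymp|q_k-q_*|+\sqrt\delta$ and $\mu v_1=q_k-q_*+O(y^2)$. Both leading coefficients in (8) are positive, so
$$\Delta_k\asymp\delta+(q_k-q_*)^2\tag{11}$$
until $q_k$ falls below $q_*-y_0$, for a small constant $y_0$.

After that, $\Delta_k\ge\kappa$ up to $k=\ell_1$. Otherwise a weak limit of laws $x^k$, as $\delta\downarrow0$, would be a second nonzero fixed point at $c_*$.

Summing (11) now gives $\ell_1\le C\delta^{-1/2}$. It also gives $\ell_1-k\le C/(q_*-q_k)$ whenever $q_*-q_k\ge\sqrt\delta$. Substituting these bounds back into (11) completes the proof. ∎

We now turn to the dynamics on the tree. As in [6], we compare a tall tree with an upper block and a family of lower subtrees. The variance is decomposed along the tree in the manner of [7,8]. Here, however, we control only typical boundary conditions. To deal with the others, we freeze the rare places where the environment is unfavorable.

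Call the interactions *nodes*. The children of a node $a$ are the interactions just below its block $\xi_a$. Their number is Poisson with mean $\bar c=(p-1)c$. Let $T_a$ be the set of spins in the blocks of $a$ and of its descendants. The tree itself is always regarded as known.

Put $r_0=\lceil\log(1/\delta)\rceil$ and $\eta=\delta^{10}$. A node is *heavy* if some descending chain of at most $r_0$ nodes, starting from it, has more than $D_0=C_1r_0$ children in total. By a first moment bound and the Poisson tail, we can fix $C_1$ so that this has probability at most $\eta$.

A *scheme* of height $h$ defines observations $Y_a^k$, for $0\le k\le h$, recursively. At height zero, $Y_a^0=\xi_a$. At height $k\ge1$, the observation $Y_a^k$ consists of the children's observations $Y_b^{k-1}$, together with $\xi_a$ if $a$ is *pinned*. We require three things:

- Heavy nodes are always pinned.
- The decision to pin $a$ depends only on the $Y_b^{k-1}$ and on finitely many generations of the tree below $a$.
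- The decision is gauge invariant, that is, unchanged by spin reversals that preserve the product in every interaction.

Conditioning on such an observation simply fixes the revealed blocks, so it preserves the Markov property. A gauge invariant function of a branch has a law that does not depend on the parent spin. Such functions of disjoint branches are therefore independent.

The scheme has *rate* $\rho$ if, at each height, a node is pinned without being heavy with probability at most $\rho$. It has *cost* $K\ge1$ if, for almost every tree, either value of the parent spin, and every $f$,
$$\mathbb E\operatorname{Var}(f\mid Y_a^h)\le K\mathcal E(f),\qquad \mathcal E(f)=\sum_i\mathbb E\operatorname{Var}_if.\tag{12}$$
In (12) the tree is fixed, $\operatorname{Var}_i$ is the variance given all spins but $i$, and $i$ runs over the blocks of positive height. At height zero there is a scheme of cost $1$ and rate $0$.

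We first check that rare pins hardly change the profile.

**Lemma 7.** *Suppose that the pinning probability is at most $3\eta$ at heights $1,\dots,k$, where $1\le k\le\ell_1$. Then the message $m$ sent to the parent spin from height $k$ satisfies*
$$\theta^2q_k^{p-1}\le\mathbb Em^2\le\theta^2q_{k-1}^{p-1}.$$
*This remains true if the observations at height zero also include deeper spins.*

*Proof.* The lower bound holds because the boundary is observed. For the upper bound, let $\alpha_k=\alpha(x^k)$, and let $\tilde\alpha_k$ be the law of $m$. We show by induction that
$$\psi_{\tilde\alpha_k}\le(1-t_k)\psi_{\alpha_k}+t_k\psi_{\alpha_{k-1}}\qquad\text{with }t_k\le1.$$
Messages lie in $[-\theta,\theta]$, so pinning at one height changes $\psi$ by $O(\eta)$. Also $\psi_{\alpha_k}-\psi_{\alpha_{k+1}}\asymp\Delta_k\ge\kappa\delta$. Thus we may take $t_1=C\eta/\delta$.

By (2) and Lemma 1, the function
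$$u\mapsto\psi_{\alpha(V(c(1-u)\alpha_k+cu\alpha_{k-1}))}$$
has second derivative $O(\Delta_k^2)$. It therefore differs from its chord by $O(u\Delta_k^2)$. By monotonicity of the recursion, we may take
$$t_{k+1}=t_k(1+C\Delta_k)+C\eta/\delta.$$
Since $\sum_k\Delta_k\le1$, we get $t_k\le C\ell_1\eta/\delta\le1$. ∎

A scheme can be made taller in two ways. The first is a cutwidth argument, as in [5].

**Lemma 8 (short step).** *A scheme of cost $K$ can be extended by up to $r_0$ levels, with the same rate and with cost $\delta^{-C}K$.*

*Proof.* Pin only heavy nodes in the new levels. Let $K_a\ge1$ be the best constant in (12) at $a$. If $a$ is pinned, the branches of its children are independent. The Efron–Stein inequality then gives $K_a\le\max_bK_b$.

Suppose that $a$ is unpinned and has $d$ children. Compare the measure with the product measure in which $\xi_a$ is uniform and every child sees a fixed parent spin. The density lies between $e^{-C(1+d)}$ and $e^{C(1+d)}$. Each expected conditional variance in (12) is an infimum of mean squares, so it changes by at most this factor. Efron–Stein for the product measure gives $K_a\le e^{C(1+d)}\max_bK_b$.

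Along a chain in the new levels, the nodes from the first unpinned one onwards have at most $D_0$ children in total. The product of the factors is thus at most $e^{C(r_0+D_0)}\le\delta^{-C}$. ∎

The second extension costs only a factor of four, however many levels it adds. Let $R=C_2r_0$, with $C_2$ a large integer.

**Lemma 9 (long step).** *Let $r\ge1$, $h>r+R$ and $h+r\le\ell_1$. Suppose that*
$$q_{k-r-1}-q_k\le D\qquad\text{for }h-R\le k\le h+r.\tag{13}$$
*Let $1\le\lambda\le\delta^{-3}$, and assume one of the following:*

*(i) $\lambda D\le\kappa$, in which case put $\Gamma=C$;*

*(ii) $\lambda D\le r_0^3$, in which case put $\Gamma=\exp(C\log^2r_0)$.*

*Then a scheme of height $h$, cost $K$ and rate $\rho$ yields one of height $h+r$, cost $4K$ and rate*
$$\rho'=\delta^{-C}\rho+e^{\Gamma r-\kappa\lambda},$$
*provided that $\rho'\le\eta$.*

*Proof.* Heights are measured from the bottom of the new tree. For a node $a$ at height $k\ge r$, let $Z_a$ consist of the old observation of height $k-r$ at $a$, together with all spins of $T_a$ at height at most $r$. Thus $Z$ is the old scheme shifted up by $r$.

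*Construction.* We build the new observations $Y_a$ from the bottom up. Write $\mathfrak h(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance. At heights $k\ge h-R$, define three quantities:

- $I_a$ is the distance $\mathfrak h$ between the laws of $Z_a$ given $Y_a$ and the two values of the parent spin.
- $J_a$ is the maximum, over block values $\xi$, of the probability that $Z$ pins $a$, given $\xi_a=\xi$ and the children's observations $Y_b$.
- For $k>h-R$, $U_a=\sum_bI_b+2\eta$ if $Y$ leaves $a$ unpinned, and $U_a=0$ otherwise.

The new scheme pins $a$ in each of the following cases:

(a) $a$ is heavy, or the unshifted old scheme pins it;

(b) $k\ge h-R$ and $J_a>\eta$;

(c) $k>h$, and leaving $a$ unpinned would create a descending chain from $a$, within the heights above $h$, along which $\sum U>1/16$.

All these decisions are admissible. By (c), every chain above height $h$ has $\sum U\le1/16$.

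For an unpinned node, let $P_\xi$ be the law of $Z_a$ given $Y_a$ and $\xi_a=\xi$. The distance $\mathfrak h$ is subadditive over products, and the event that $Z$ pins $a$ contributes at most $2J_a$. Hence
$$\mathfrak h(P_\xi,P_{\xi'})\le U_a.\tag{14}$$
The two conditional laws of $\xi_a$ are tilts of a single law by $1\pm\theta\prod_i\xi_i$. Their total variation distance is therefore at most $\theta$. Coupling them and using the joint convexity of $\mathfrak h$, we get
$$I_a\le\theta U_a.\tag{15}$$
For pinned nodes both sides vanish.

*The cost.* Drop the subscript at the top node, and condition on $Y$. Let $X$ be the blocks above height $h$. We claim that every centered function $g(X)$ satisfies
$$\|\mathbb E[g\mid Z]\|_2\le\tfrac12\|g\|_2.\tag{16}$$

Reveal the blocks of $X$ in breadth-first order, and write $g=\sum_ag_a$ as a sum of martingale differences. The term $g_a$ vanishes if $a$ is pinned. By the Markov property, it is centered given all spins outside $T_a$. Put
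$$\zeta_a=\mathbb E[g_a\mid Z_a,\text{ spins outside }T_a].$$
These data determine $Z$, so $\mathbb E[g\mid Z]=\mathbb E[\sum_a\zeta_a\mid Z]$. Also, $\zeta_a$ depends only on earlier blocks and on $Z_a$. Thus $\zeta_a$ and $\zeta_b$ are orthogonal unless one node is an ancestor of the other.

Fix the spins outside $T_a$. Let $\pi$ be the conditional law of $\xi_a$, and let $\bar P=\sum_\xi\pi_\xi P_\xi$. Since $g_a$ is centered, Cauchy–Schwarz gives the pointwise bound
$$\Big(\sum_\xi\pi_\xi g_a(\xi)P_\xi\Big)^2=\Big(\sum_\xi\pi_\xi g_a(\xi)(P_\xi-\bar P)\Big)^2\le4\bar P\sum_\xi\pi_\xi g_a(\xi)^2\big(\sqrt{P_\xi}-\sqrt{\bar P}\big)^2 .$$
With (14) and convexity, this yields $\|\zeta_a\|_2^2\le4U_a\|g_a\|_2^2$.

Assign to each node an interval of length $U_a$, starting where the interval of its parent ends. All these intervals lie in $[0,1/16]$. Nodes whose intervals share an interior point have orthogonal $\zeta_a$. Write $\zeta_a$ as the integral of $\zeta_a/U_a$ over its interval, and apply Cauchy–Schwarz to the sum of these integrals. We obtain
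$$\Big\|\sum_a\zeta_a\Big\|_2^2\le\frac1{16}\sum_{a:\,U_a>0}\frac{\|\zeta_a\|_2^2}{U_a}\le\frac14\|g\|_2^2,$$
which is (16).

By (16), the sum of the projections onto centered functions of $X$ and of $Z$ has norm at most $3/2$. Averaging over $Y$,
$$\mathbb E\operatorname{Var}(f\mid Y)\le2\,\mathbb E\operatorname{Var}(f\mid X,Y)+2\,\mathbb E\operatorname{Var}(f\mid Z,Y).$$
Given $X$, the branches of height $h$ are independent, and $Y$ contains their old observations. By Efron–Stein and (12), the first expected variance on the right is at most $K\mathcal E(f)$. The second is at most $\mathbb E\operatorname{Var}(f\mid Z)$, which is at most $K\mathcal E(f)$ by (12) for the shifted scheme. The new cost is $4K$.

*The rate.* We now also average over the tree, and argue by induction on the height.

At a node that is not heavy, each block value has conditional probability at least $\delta^C$ given the $Y_b$. This is because at most $D_0$ messages, each in $[-\theta,\theta]$, act on the block. Thus $\mathbb E[J_a;\ a\text{ not heavy}]\le\delta^{-C}\rho$. By Markov's inequality, rules (a) and (b) contribute at most $\delta^{-C}\rho$ to the rate.

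Let $m$ and $m'$ be the messages given by $Y_a$ and by $(Y_a,Z_a)$. The two laws that define $I_a$ have densities $(1\pm m')/(1\pm m)$ with respect to the law of $Z_a$ given $Y_a$. Hence $I_a\le C\,\mathbb E[(m'-m)^2\mid Y_a]$. At every height where the rate bound is already known, Lemma 7 applies to $(Y_a,Z_a)$, whose boundary is at height $r$. By (13),
$$\mathbb EI_a\le C\big(\mathbb Em'^2-\mathbb Em^2\big)\le C(q_{k-r-1}-q_k)\le CD.\tag{17}$$

We next upgrade (17) to an exponential moment. Let $M_k(u)=\mathbb Ee^{uI_a}$ at height $k$. For $y\ge0$,
$$e^{\sqrt\theta y}-1\le\frac{e^y-1}{4\bar c}+Cy .$$
The variables $I_b$ at the children of a node are independent. So (15) and (17) give
$$\log M_{k+1}(u/\sqrt\theta)\le2u\eta+\bar c\,\big(M_k(\sqrt\theta u)-1\big)\le2u\eta+\tfrac14\big(M_k(u)-1\big)+CuD .$$
Consequently $M_k(u)\le2$ implies $M_{k+1}(u/\sqrt\theta)\le2$, provided that $uD\le\kappa$ and $u\le\delta^{-3}$. Since $I_a\le2$, we can start from $M_{h-R}(1/4)\le2$.

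In case (i), after $O(r_0)$ levels we reach $M_k(\lambda)\le2$. In case (ii) we reach $M_k(\theta^j\lambda)\le2$ for some $j=O(\log r_0)$. Unpinned nodes have at most $D_0$ children, so (15) also gives
$$\log M_{k+1}(u)\le2u\eta+D_0\log M_k(\theta u).$$
After $j$ further levels, $\log M_k(\lambda)\le(2D_0)^j$. If $C_2$ is large, these bounds hold at all heights $k\ge h$ reached by the induction.

Finally, consider a chain that triggers rule (c). Let $S$ be the sum of the $I_b$ over the children of its unpinned nodes that lie off the chain. By (15),
$$(1-\theta)\sum U\le2\eta r+S,$$
so $S\ge\kappa$. Given the chain, the other children of its nodes form independent Poisson families. Each node contributes to $\mathbb Ee^{\lambda S}$ a factor at most $W$, where $W=e^{\bar c}$ in case (i) and $W=\exp(D_0(2D_0)^j)$ in case (ii). The expected number of triggering chains is therefore at most
$$e^{-\kappa\lambda}\sum_{i\le r}(\bar cW)^i\le e^{\Gamma r-\kappa\lambda}.$$
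This estimate uses only lower heights, so it closes the induction. ∎

**Lemma 10.** *For every finite $\beta>0$ there is a scheme of height $\ell_1$, rate at most $\eta$ and cost at most $\exp(\ell^{1/2+o(1)})$. Under the hypothesis of Lemma 6, the cost can be taken to be $\delta^{-C}$.*

*Proof.* Suppose that we use $\mathcal N$ long steps, each with $\Gamma r-\kappa\lambda\le-L$. Then the rate never exceeds
$$\mathcal N\delta^{-C\mathcal N}e^{-L}.\tag{18}$$

For the first claim, use case (ii) with $D=1/(\sqrt\ell\,\Gamma)$ and $\lambda=r_0^3/D$. By Lemma 3, $r_0\asymp\log\ell$, so $\Gamma=\ell^{o(1)}$. At each height, take the largest power of two $r\le\sqrt\ell$ allowed by (13) and by the height restrictions of Lemma 9. If there is none, take a short step of $\min(r_0,\ell_1-h)$ levels.

There are $O(\sqrt\ell)$ steps of the largest size. A smaller size $r$ is used at $h$ only if, within distance $O(r+R)$ of $h$, we find $0$, or $\ell_1$, or a drop of $q$ larger than $D$. Steps of size $r$ start at least $r$ apart, so these neighborhoods overlap at most $O(1+R/r)$ times. The total drop of $q$ is at most one. Hence there are $O((1+R/r)/D)$ steps of size $r$, and summing over $r$ gives $\mathcal N=O(r_0/D)$. The same argument bounds the number of short steps by $O(1/D)$.

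The logarithm of the cost is thus $O(r_0/D)=\ell^{1/2+o(1)}$. Since $\Gamma r\le1/D$, we may take $L=\kappa r_0^3/D$. Then (18) is below $\eta$.

For the second claim, use case (i). Let $d=\min(h,\ell_1-h)$. Choose a small constant $\kappa'$, then a large constant $A$, and put $L=\kappa'A^2r_0^2$. Where $d\le Ar_0$, take short steps, of which $O(A)$ are needed. Elsewhere take
$$r=\big\lfloor\kappa'\min(d,\,d^2/L)\big\rfloor\ge1,\qquad\lambda=C(r+L).$$
By Lemma 6, (13) holds with $D=Cr/d^2$. Then $\lambda D\le C\kappa'$, as case (i) requires. The number of long steps satisfies
$$\mathcal N\le\frac C{\kappa'}\sum_{Ar_0/2<d\le\ell_1}\Big(\frac1d+\frac L{d^2}\Big)\le C'Ar_0,$$
with $C'$ independent of $A$. The logarithm of (18) is at most $(C''A-\kappa'A^2)r_0^2$, with $C''$ also independent of $A$. For large $A$ the rate is therefore below $\eta$. The cost is $4^{\mathcal N}\delta^{-O(A)}\le\delta^{-C}$. ∎

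It remains to return to the model (1). The next lemma is an instance of quiet planting [14,15], and we include its proof for completeness.

**Lemma 11.** *For $c<c_*$, every fixed neighborhood of $o$, with its Gibbs spins and after gauging the couplings, converges in law to the tree with the broadcast measure.*

*Proof.* In the planted law $\mathbb P^*$, the configuration $\sigma$ is uniform, and each $J_a$ equals $\sigma_a:=\prod_{i\in a}\sigma_i$ with probability $(1+\theta)/2$. Under $\mathbb P^*$ the claimed convergence is immediate. Moreover, bounded differences show that the frequency of any given neighborhood, with the degrees of its sites prescribed, concentrates exponentially in $N$.

The density of $\mathbb P^*$ with respect to the original joint law $\mathbb P$ of sample and spins is
$$\mathcal Z=2^{-N}\sum_\sigma\prod_a(1+\theta J_a\sigma_a).$$
Adding one interaction raises $\mathbb E^*\log\mathcal Z$ by at most $\theta^2\mathbb E^*\langle\sigma_a\rangle^2$. Reveal all spins at distance at least $k$ from its $p$ sites. By Jensen's inequality, the increase is at most $q_k^p+o(1)$. Since $q_k\to0$, we get $\mathbb E^*\log\mathcal Z=o(N)$.

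The negative part of $\log\mathcal Z$ has $\mathbb P^*$-mean at most one. So $|\log\mathcal Z|=o(N)$ with high $\mathbb P^*$-probability, and hence with $\mathbb P$-probability at least $e^{-o(N)}$. Bounded differences under $\mathbb P$ then give $\log\mathcal Z=o(N)$ with high $\mathbb P$-probability. Events that are exponentially unlikely under $\mathbb P^*$ thus have vanishing probability under $\mathbb P$. ∎

*Proof of Theorems 1 and 2.* The bounds on $\ell$ are Lemmas 3, 5 and 6.

For the upper bound on $\tau$, apply a scheme from Lemma 10 to each interaction below $o$. Let $\mathcal Y$ consist of these observations and of all spins on or beyond their boundary. Put $m=\mathbb E[\sigma_o\mid\mathcal Y]$. By Lemmas 7 and 11 and the choice of $\ell_1$, we have $\lim_N\mathbb Em^2\le\varepsilon^2/4$.

Inequality (12) holds separately for each boundary condition, as one sees by multiplying $f$ by its indicator. Suppose that the relevant neighborhood of $o$ is a tree and that $o$ has degree at most $D_0$. The comparison in Lemma 8, applied at $o$, then gives
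$$\mathbb E\operatorname{Var}(f\mid\mathcal Y)\le K'\mathcal E(f),\qquad K'=\delta^{-C}K,$$
for the Gibbs measure and its full Dirichlet form.

Take $f=\mathbb E[\sigma_o(t)\mid\sigma(0)]$. Then $|f|\le1$, and $\mathcal E(f)\le1/t$ by the spectral theorem. Therefore
$$\langle\sigma_of\rangle=\big\langle\sigma_o\,(f-\mathbb E[f\mid\mathcal Y])\big\rangle+\langle mf\rangle\le\sqrt{K'/t}+\langle|m|\rangle .$$
Averaging gives $\mathcal C(t)\le\sqrt{K'/t}+\varepsilon/2+\eta$. Hence $\tau\le CK'$, which proves both upper bounds on $\tau$.

For the lower bounds, put $k=\ell-2$. By (5), $q_k>2\varepsilon$. Following [3,4], couple the dynamics with the one in which the spins at distance at least $k$ from $o$ are frozen. The latter has correlation at least $q_k$ in the limit. The two can differ at $o$ only if clocks ring in order along a path from depth $k$ to $o$. Thus
$$\mathcal C(t)\ge q_k-2(\bar ct)^k/k!,$$
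and $\tau\ge\kappa\ell$.

Next, let $m(\sigma)$ be the conditional mean of $\sigma_o$ given the spins at depth $k$. An interaction sends the field $\operatorname{artanh}(\theta\prod_i\tanh h_i)$ to its parent. This field is bounded by $\beta/2$ and is $\theta$-Lipschitz in each $h_i$. Reversing one spin at depth $k$ therefore changes $m$ by at most $\beta\theta^{k-1}$. For a coupling as in the definition of $n$,
$$4\varepsilon<2q_k=\lim_{N\to\infty}\mathbb E\big[\sigma_om(\sigma)+\sigma'_om(\sigma')\big]\le\beta\theta^{k-1}n+2\varepsilon .$$
This gives
$$n\ge2\varepsilon\beta^{-1}\theta^{\,3-\ell}.\tag{19}$$

Conversely, $q_{\ell_1}\le\varepsilon^2/4$ by (5). Keep all spins at distance at least $\ell_1$ from $o$ equal in the two configurations. Couple the interiors so that $\sigma_o\ne\sigma'_o$ with maximal probability, which in the limit is at least $1-\sqrt{q_{\ell_1}}\ge1-\varepsilon/2$. By Markov's inequality, the interior has at most $e^{C\ell}$ sites with probability at least $1-\varepsilon/2$. Hence $n\le e^{C\ell}$. ∎

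What remains of the picture in terms of large scale rearrangements? Nothing above conflicts with the analysis of [2] at $T=0$, since the rate $\log(1/\theta)\simeq2e^{-\beta}$ in (19) vanishes there. At any fixed positive temperature, however, the size of a rearrangement ceases to measure time close enough to the transition. Our bound on the time depends instead on the number of long steps needed to cross the plateau of $q_k$.

And what about the role of activation? Theorem 2 concerns the part of the transition line where activated processes are strongest, and shows that they do not turn the divergence into an essential singularity. It does not give the exponent predicted by MCT, and our upper bound on the exponent is not uniform as $T\to0$. The restriction to low temperature enters the proof of Theorem 2 only through Lemma 5. Extending that purely static statement to the whole transition line would give polynomial bounds on $\tau$ everywhere along it.

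---

[1] W. Götze, *Complex Dynamics of Glass-Forming Liquids* (Oxford University Press, 2009).

[2] A. Montanari and G. Semerjian, *From large scale rearrangements to mode coupling phenomenology*, arXiv:cond-mat/0412023.

[3] A. Montanari and G. Semerjian, *On the dynamics of the glass transition on Bethe lattices*, arXiv:cond-mat/0509366.

[4] A. Montanari and G. Semerjian, *Rigorous inequalities between length and time scales in glassy systems*, arXiv:cond-mat/0603018.

[5] N. Berger, C. Kenyon, E. Mossel and Y. Peres, *Glauber dynamics on trees and hyperbolic graphs*, arXiv:math/0308284.

[6] J. Ding, E. Lubetzky and Y. Peres, *Mixing time of critical Ising model on trees is polynomial in the height*, arXiv:0901.4152.

[7] N. Cancrini, F. Martinelli, C. Roberto and C. Toninelli, *Mixing time of a kinetically constrained spin model on trees: power law scaling at criticality*, arXiv:1211.5974.

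[8] F. Martinelli, A. Sinclair and D. Weitz, *Glauber dynamics on trees: boundary conditions and mixing time*, arXiv:math/0307336.

[9] M. Mézard and A. Montanari, *Reconstruction on trees and spin glass transition*, J. Stat. Phys. **124**, 1317 (2006).

[10] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008), Chap. 4.

[11] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, *Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels*, IEEE Trans. Inf. Theory **60**, 7389 (2014).

[12] A. Makur and Y. Polyanskiy, *Comparison of channels: criteria for domination by a symmetric channel*, IEEE Trans. Inf. Theory **64**, 5704 (2018).

[13] K. Deimling, *Nonlinear Functional Analysis* (Springer, 1985), §19.

[14] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proc. 49th IEEE FOCS, 793 (2008).

[15] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, *Charting the replica symmetric phase*, Commun. Math. Phys. **359**, 603 (2018).
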